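# The parametric intersection problem for matchings and stable sets can have exponentially many breakpoints in a random direction

Claude

*Autonomous unpublished manuscript*

**Summary.** For a polytope $P$ and a direction $u>0$, let $z(\lambda)$ be the largest coordinate sum of a point $x\in P$ with $x\le\lambda u$. For a polymatroid on $n$ elements, $z$ has at most $n$ breakpoints. We construct matching polytopes of simple graphs, stable set polytopes of chordal graphs, and intersections of three partition matroid polytopes for which $z$ has $2^{\Omega(n)}$ breakpoints when $u=(1,\dots,1)$. Random directions do not remove this behaviour. Given a law on $(0,\infty)$ with finite mean, each class contains polytopes with $2^{\Omega(n)}$ expected breakpoints when the components of $u$ are drawn independently from it. If the law has a finite exponential moment, we also construct polytopes with $2^{\Omega(n/\log^2 n)}$ breakpoints with probability tending to one.

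**Key words:** Parametric linear programming, polymatroid, matching polytope, perfect graph, branching, average complexity.

## 1 Introduction

Let $P\subseteq\mathbb R^N_+$ be a down-closed polytope, where $N=\{1,\dots,n\}$. For a direction $u>0$ and $\lambda\ge0$, consider the program

$$z(\lambda)=\max\{x(N)\mid x\in P,\ x\le\lambda u\}.\tag{$P_\lambda$}$$

The function $z$ is concave and piecewise linear. We denote its number of breakpoints by $s(P,u)$. If $P$ has full dimension, the first breakpoint is the value at which the half-line $\lambda u$ leaves $P$. Computing this value is the *Intersection Problem*.

For a polymatroid, $s(P,u)\le n$ (see Fujishige [13]). Fonlupt and Skoda [12] compute all the breakpoints within the same time bound as the first one. In their conclusion they report that a random direction makes the Intersection Problem much easier. They also propose three other polytopes for study: the matching polytope, the branching polytope, and the stable set polytope of a perfect graph. This leads to the following question.

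*Does $z$ keep a polynomial number of breakpoints for these polytopes, at least when the direction is random?*

For branchings, matroid intersection gives a positive answer (Proposition 1). We prove that the answer is negative for each of the following classes:

* (a) stable set polytopes of chordal graphs;
* (b) intersections of three partition matroid polytopes;
* (c) matching polytopes of simple graphs.

Each class contains polytopes with $2^{\Omega(n)}$ breakpoints for *every* direction in a box whose relative size does not depend on $n$ (Theorem 1). Now let the components of $u$ be independent, with a prescribed law on $(0,\infty)$ of finite mean. We deduce examples, depending on the law, with $2^{\Omega(n)}$ expected breakpoints. When the law has a finite exponential moment, other examples have $2^{\Omega(n/\log^2n)}$ breakpoints with probability tending to one (Theorem 2).

A constant law is allowed, so the exponential bound holds for $u=\mathbf 1$ and graphs of bounded degree. The input is then an unweighted graph. In case (c), $t\,z(1/t)$ is the fractional relaxation of the size of a largest $t$-edge-colourable subgraph. The first breakpoint is easy to find in all three classes: (a) and (b) have $O(n)$ facets, and (c) is fractional edge-colouring [6].

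Murty [14] showed that a parametric linear program can have exponentially many breakpoints; see Amenta and Ziegler [1] for the related deformed cubes. Carstensen [5] obtained exponential examples for minimum cuts, using large capacities. Black and Xue [4] recently constructed polytopes on which a fixed objective gives exponentially many solutions for every independent auxiliary objective. These constructions choose the numerical data. In Theorem 2 we choose only a graph or three partitions.

In the opposite direction, Beier, Röglin and Vöcking [2] proved a quadratic average bound for bicriteria 0–1 problems. It applies to $z$ when the bounds $x\le\lambda u$ admit optimal 0–1 multipliers, as they do for two polymatroids. Such integrality is known to fail for matchings [7, 9] and for perfect graphs [10]. We know of no earlier superpolynomial bound on $s(P,u)$ for these polytopes with a constant or random direction.

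Two of our tools are borrowed. Repeated folding of an interval underlies the constructions in [1, 3], and our weighted sum of folds is modelled on that of Yarotsky [17]. Removing coefficients by copying variables is familiar from De Loera and Onn [8] and Průša and Werner [15]. We have to make the construction tolerate errors of constant size in all capacities, although its pieces are exponentially short. We also have to realize it with odd cycles in a matching polytope.

Section 2 collects preliminary results and treats branchings. Section 3 constructs a 0–1 covering system that is stable under perturbation. Section 4 realizes it in the three classes and proves the two theorems. Section 5 lists some open questions.

## 2 Preliminaries

**1.** Norms are maximum norms. Multiplying $u$ by a positive scalar does not change $s(P,u)$. We use two classical descriptions [16]. The matching polytope of a bipartite graph is given by non-negativity and the degree inequalities. The stable set polytope of a perfect graph, in particular a chordal graph, is given by non-negativity and the clique inequalities.

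**2.** Breakpoints will be counted by means of supporting lines.

**Lemma 1.** *Let $\Lambda\subset(0,\infty)$ be a closed interval. Let $\ell_1,\dots,\ell_L\ge z$ be affine functions and let $\lambda_1,\dots,\lambda_L\in\Lambda$. Suppose that $\ell_\tau(\lambda_\sigma)=z(\lambda_\sigma)$ if and only if $\tau=\sigma$. Then $z$ has at least $(L-1)/2$ breakpoints in $\Lambda$.*

*Proof:* The points $\lambda_\sigma$ are distinct. If $\lambda_\sigma$ is not a breakpoint, then $\ell_\sigma=z$ on the whole piece containing it, so this piece contains no other $\lambda_\tau$. If $\Lambda$ contains $s$ breakpoints, it follows that $L\le s+(s+1)$. ∎

**3.** The next proposition is a direct consequence of known results. It shows that the number three in class (b) cannot be reduced.

**Proposition 1.** *Let $P=P(f_1)\cap P(f_2)$ be the intersection of two polymatroids. Then $s(P,\mathbf 1)\le n$, and the expectation of $s(P,u)$ is $O(n^2)$ for $u$ uniform in $[0,1]^n$. If $f_1,f_2$ are matroid rank functions, then $s(P,u)\le\max\{x(N)\mid x\in P\}$ for every $u>0$.*

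*Proof:* Set $g(S)=\min_{T\subseteq S}(f_1(T)+f_2(S\setminus T))$. The intersection theorem of Edmonds [11] gives

$$z(\lambda)=\min_{S\subseteq N}\big(g(S)+\lambda u(N\setminus S)\big).$$

For $u=\mathbf 1$, the pieces have distinct integer slopes in $[0,n]$. For matroids, they have distinct integer intercepts in $[0,g(N)]$.

Order the subsets by non-decreasing $g$. Almost surely, a set $S$ defining a piece satisfies $u(S)>u(S')$ for all earlier sets $S'$. For any fixed order, the expected number of sets with this property is $O(n^2)$ by [2]. ∎

In particular, for the branching polytope there are fewer breakpoints than nodes.

**4.** A *pentagon* is an induced cycle of length five. For a vertex $v$ of a pentagon, let $M_v$ be the matching of the pentagon that misses only $v$.

**Lemma 2.** *Let $G$ contain disjoint pentagons whose contraction gives a bipartite graph. Let $x\ge0$ satisfy the degree inequalities outside the pentagons. Suppose that on each pentagon $x=\sum_v\mu_v\chi^{M_v}$ for a probability vector $\mu$, and that the edges leaving the pentagon at $v$ have total value $\varphi_v\le\mu_v$. Then $x$ belongs to the matching polytope of $G$.*

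*Proof:* After contraction, $x$ satisfies all degree inequalities. Choose a random matching of the contracted graph with these marginals. If it uses an edge leaving a pentagon at $v$, add $M_v$. If it misses the pentagon, add $M_v$ with probability proportional to $\mu_v-\varphi_v$. Each $M_v$ is used with total probability $\mu_v$, so the resulting matching has expectation $x$. ∎

## 3 A stable covering system

Fix $k\ge1$. We first define a system with small integer coefficients and then put it in 0–1 form.

### 3.1 Folding

The variables are $\xi=(t_0,\dots,t_k,w_0,\dots,w_k)$. Let $M\xi\ge h$ be the system

$$\begin{array}{lll}
(\mathrm{in})& t_0\ge h_{\rm in},\\
(m,+)& t_m-4t_{m-1}\ge h_{m,+}, &1\le m\le k,\\
(m,-)& t_m+4t_{m-1}\ge h_{m,-}, &1\le m\le k,\\
(m,0)& 10w_m-t_m-w_{m+1}\ge h_{m,0},\quad &0\le m\le k,
\end{array}$$

where the term $w_{k+1}$ is omitted. The index $m$ is the *level* of a row or variable, and (in) has level $0$. For $\sigma\in\{+,-\}^k$, the *$\sigma$-rows* are all rows except the rows $(m,-\sigma_m)$.

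**Lemma 3.** *For every $\sigma$ there is a vector $\gamma^\sigma$, positive on the $\sigma$-rows and zero elsewhere, such that $\gamma^\sigma M\xi=w_0$ for all $\xi$. Its components at level $m$ are at most $10^{-m}/6$.*

*Proof:* Give row $(m,0)$ the multiplier $10^{-m-1}$. Give (in) the multiplier $g_0$ and $(m,\sigma_m)$ the multiplier $g_m$, where

$$g_k=10^{-k-1},\qquad g_m=10^{-m-1}+4\sigma_{m+1}g_{m+1}.$$

These choices cancel every variable except $w_0$, which receives coefficient $1$. Downward induction gives $\frac13 10^{-m-1}\le g_m\le\frac53 10^{-m-1}$. ∎

**Lemma 4.** *Let $h$ depend continuously on a parameter $\theta$ in a compact interval. Suppose that $|h_{m,\pm}+10|\le1$ and $|h_{m,0}|\le1$ throughout, and that $h_{\rm in}$ takes every value in $[-5,5]$. Then for every $\sigma$ there are $\theta$ and $\xi$ with $\|\xi\|\le5$ such that the $\sigma$-rows are tight and the other rows have slack in $[6,42]$.*

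*Proof:* Define $\xi(\theta)$ by making the $\sigma$-rows tight. Thus $t_0=h_{\rm in}$ and $t_m=4\sigma_mt_{m-1}+h_{m,\sigma_m}$. A continuous function whose image contains a closed interval maps some closed subinterval exactly onto it. Hence there is an interval $\Theta_0$ with $t_0(\Theta_0)=[-5,5]$.

Suppose $t_{m-1}(\Theta_{m-1})=[-5,5]$. Choose a subinterval on which $\sigma_mt_{m-1}$ has range $[1,5]$. On it, $t_m$ takes a value at most $4-9=-5$ and a value at least $20-11=9$. It therefore contains an interval $\Theta_m$ with $t_m(\Theta_m)=[-5,5]$.

Take $\theta\in\Theta_k$. Then $|t_m|\le5$ for all $m$, and downward induction gives $|w_m|\le1$. The slack of row $(m,-\sigma_m)$ is

$$8\sigma_mt_{m-1}+h_{m,\sigma_m}-h_{m,-\sigma_m}\in[6,42].\qquad ∎$$

### 3.2 The 0–1 form

For each non-zero entry $M_{rc}$, create $|M_{rc}|$ *copies* $p$ of row $r$. Set $r(p)=r$ and $c(p)=c$, and give $p$ the sign of the entry. Create also 120 *idle* copies of (in), with no variable and no sign. They will make (in) much more sensitive to $\lambda$ than the other rows.

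Introduce an unknown $y_p$ for each copy, $y_c^+$ for each variable $c$, and $y_c^-$ for each variable $c\ne w_0$. Let $Ay\ge b$ be the system

$$\begin{array}{ll}
y_p+y_{c(p)}^{\operatorname{sign}p}\ge b_p&\text{for each copy }p,\\
\sum_{r(p)=r}y_p\ge b_r&\text{for each row }r\text{ of }M,\\
y_c^++y_c^-\ge b_c&\text{for each variable }c\ne w_0.
\end{array}$$

For an idle copy, the first inequality reads $y_p\ge b_p$.

Let $I$ and $J$ index the rows and columns of the 0–1 matrix $A$. Both have size $O(k)$. Each row has between 1 and 121 ones, and each column has between 2 and 11. Give $y_p$ the level of $r(p)$ and $y_c^\pm$ the level of $c$. Each level has at most 136 columns, and two columns meeting the same row have equal or consecutive levels.

Set $\Pi=\{\pi\ge0\mid\pi A=\mathbf 1\}$. Every $\pi\in\Pi$ satisfies $\pi\le\mathbf 1$. Define

$$\pi^\sigma_p=\gamma^\sigma_{r(p)},\qquad \pi^\sigma_r=1-\gamma^\sigma_r,\qquad \pi^\sigma_c=1-\sum_{c(p)=c,\ p\text{ positive}}\gamma^\sigma_{r(p)}.$$

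The last sum is at most $1/6+1/15$ for $c=t_m$, and equals $10^{-m}$ for $c=w_m$. For $c\neq w_0$, Lemma 3 shows that it equals the corresponding sum over negative copies. Hence $\pi^\sigma\in\Pi$.

Let $b^0\in\mathbb R^I$ have $b^0_r=10$ for $r=(m,\pm)$, and all other components zero. We fix

$$\eta=10^{-4},\qquad\kappa=\eta/20,\qquad\Lambda=[1-\eta,1+\eta],\qquad\beta^*=\mathbf 1+2\eta A\mathbf 1+\kappa b^0.$$

**Lemma 5.** *Let $\|\beta-\beta^*\|\le5\cdot10^{-9}$. For every $\sigma$ there are $\lambda_\sigma\in\Lambda$ and $y\in[\eta,3\eta]^J$ such that $Ay\ge\lambda_\sigma\beta-\mathbf 1$ and*

$$\pi^\tau(Ay-\lambda_\sigma\beta+\mathbf 1)=0\iff\tau=\sigma.$$

*Proof:* Write $\lambda=1+\kappa\theta$ with $|\theta|\le1/20$. Then

$$\lambda\beta-\mathbf 1=2\eta\lambda A\mathbf 1+\kappa b,\qquad b=\theta\mathbf 1+\lambda b^0+\lambda(\beta-\beta^*)/\kappa.\tag{1}$$

The last term of $b$ has norm at most $1/500$. Define a linear map $H$ by

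$$(Hb)_r=\sum_{r(p)=r}b_p-\sum_{r(p)=r,\ p\text{ negative}}b_{c(p)}-b_r.$$

The absolute values of the coefficients in a row of $H$ sum to at most 122. The vector $H\mathbf 1$ equals $120$, $0$, $4$ and $9$ on the rows (in), $(m,+)$, $(m,-)$ and $(m,0)$ respectively. The vector $Hb^0$ equals $-10$ on the rows $(m,\pm)$ and zero elsewhere. Thus $h=Hb$ satisfies

$$|h_{\rm in}-120\theta|\le\tfrac14,\qquad |h_{m,\pm}+10|\le\tfrac15+\tfrac\kappa2+\tfrac14,\qquad |h_{m,0}|\le\tfrac9{20}+\tfrac14.$$

Take $\theta$ and $\xi$ from Lemma 4, and let $\lambda_\sigma$ be the corresponding value of $\lambda$. Set $e=M\xi-h$, and let $n_r$ be the number of copies of $r$. Define

$$\hat y^+_c=\xi_c,\qquad\hat y^-_c=b_c-\xi_c,\qquad\hat y_p=b_p-\hat y_{c(p)}^{\operatorname{sign}p}+e_{r(p)}/n_{r(p)},$$

omitting the middle term of $\hat y_p$ for idle copies. We have

$$\sum_{r(p)=r}\hat y_p=b_r+h_r-(M\xi)_r+e_r=b_r.$$

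Therefore $A\hat y-b$ equals $e_{r(p)}/n_{r(p)}\geq 0$ on each copy $p$, and is zero elsewhere. It follows that $\pi^\tau(A\hat y-b)=\gamma^\tau e$. By Lemmas 3 and 4, this vanishes exactly when $\tau=\sigma$.

Finally, $|b_p|,|b_c|\le1$, and a row with $e_r>0$ has five copies. So $\|\hat y\|\le1+6+42/5<16$. The vector $y=2\eta\lambda_\sigma\mathbf 1+\kappa\hat y$ lies in $[\eta,3\eta]^J$ and, by (1), has the required properties. ∎

We say that $z$ *represents* $\beta\in\mathbb R^I$ if there is an affine function $\alpha$ such that:

* **(R1)** $z(\lambda)\le\alpha(\lambda)-\pi(\lambda\beta-\mathbf 1)$ for all $\lambda\ge0$ and $\pi\in\Pi$;
* **(R2)** $z(\lambda)\ge\alpha(\lambda)-y(J)$ whenever $\lambda\in\Lambda$, $y\in[\eta,3\eta]^J$ and $Ay\ge\lambda\beta-\mathbf 1$.

**Proposition 2.** *If $z$ represents a vector $\beta$ with $\|\beta-\beta^*\|\le5\cdot10^{-9}$, then $z$ has at least $2^{k-1}$ breakpoints in $\Lambda$.*

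*Proof:* Set $\ell_\tau(\lambda)=\alpha(\lambda)-\pi^\tau(\lambda\beta-\mathbf 1)$. By (R1), $\ell_\tau\ge z$. For the pair $(\lambda_\sigma,y)$ of Lemma 5,

$$\ell_\tau(\lambda_\sigma)=\alpha(\lambda_\sigma)-y(J)+\pi^\tau(Ay-\lambda_\sigma\beta+\mathbf 1).$$

Taking $\tau=\sigma$ and using (R2) gives $z(\lambda_\sigma)=\ell_\sigma(\lambda_\sigma)$. Every other $\ell_\tau$ is strictly larger at $\lambda_\sigma$. Apply Lemma 1 with $L=2^k$. ∎

## 4 The three classes of polytopes

In each class we define a polytope and a direction $u^*$. Throughout Sections 4.1–4.3, $u$ is any vector with $\|u-u^*\|\le\delta=10^{-12}$.

When a column $j$ is fixed, let $i_1,\dots,i_q$ be the rows in which it has a one. For $\pi\in\Pi$, set $\rho_l=\pi_{i_l}+\dots+\pi_{i_q}$. Thus $\rho_1=1$ and $\rho_{q+1}=0$.

### 4.1 Chordal graphs

Take $I\cup J$ as vertex set. Join two columns when their levels are equal or consecutive, and join $i$ to $j$ when $A_{ij}=1$. The columns induce an interval graph, and each $i\in I$ forms a clique $Q_i$ with its neighbours. So the graph is chordal and has bounded degree. Every clique lies in some $Q_i$ or in two consecutive levels of $J$.

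Set $u_i^*=\beta_i^*-4\eta(A\mathbf 1)_i$ and $u^*_j=2$. Define

$$\beta_i=u_i+4\eta(A\mathbf 1)_i,\qquad\alpha(\lambda)=\lambda\big(u(I)+4\eta|J|\big).$$

Then $\|\beta-\beta^*\|\le\delta$. For $x$ feasible in $(P_\lambda)$ and $\pi\in\Pi$,

$$x(N)=\sum_i\pi_ix(Q_i)+\sum_i(1-\pi_i)x_i\le\sum_i\pi_i+\lambda\sum_i(1-\pi_i)u_i.$$

Since $\pi A\mathbf 1=|J|$, the right-hand side equals $\alpha(\lambda)-\pi(\lambda\beta-\mathbf 1)$. This proves (R1).

For (R2), take $x_i=\lambda u_i$ and $x_j=4\eta\lambda-y_j\in[0,4\eta]$. Then $x(Q_i)=\lambda\beta_i-(Ay)_i\le1$, and two levels of $J$ have total value at most $272\cdot4\eta<1$. Hence $x$ is feasible, with value $\alpha(\lambda)-y(J)$.

### 4.2 Three partition matroids

Keep the elements $i\in I$ and their values $u_i^*$. Replace each column by elements $e_1,\dots,e_q,e'_1,\dots,e'_{q-1}$, all with $u^*=2$. Consider three families of blocks:

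* for each $i\in I$, the element $i$ together with all elements $e_l$, over all columns, such that $i_l=i$;
* the pairs $\{e_l,e'_l\}$;
* the pairs $\{e'_l,e_{l+1}\}$.

The blocks of each family are disjoint and can be completed to a partition by singletons. So $P=\{x\ge0\mid x(B)\le1\text{ for all blocks }B\}$ belongs to class (b).

Use the same $\beta$ as in Section 4.1, and add $q-1$ to $\alpha$ for each column. Multiply the three types of block inequalities by $\pi_i$, $\rho_{l+1}$ and $1-\rho_{l+1}$ respectively, and multiply $x_i\le\lambda u_i$ by $1-\pi_i$. Every element receives total coefficient one, and the sum is (R1). For (R2), take $x_i=\lambda u_i$, $x(e_l)=4\eta\lambda-y_j$ and $x(e'_l)=1-x(e_l)$.

### 4.3 Matchings

Create a vertex $v_i$ for each row $i$. For each column, create vertices $a_1,\dots,a_q$ and pentagons $C_1,\dots,C_q$. The vertices $v_i$ and $a_l$ are called *hubs*. Number the vertices of each pentagon $1,\dots,5$ in cyclic order, and add the following *links*:

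* from vertex 4 of $C_l$ to $a_l$;
* from vertex 1 of $C_l$ to $v_{i_l}$;
* from vertex 2 of $C_l$ to $a_{l+1}$, if $l<q$.

A *tail* is a pendant path with two edges. Its *outer edge* is the one incident with the leaf. Attach one tail to each $a_l$ and two tails to each $v_i$.

The graph is simple, has bounded degree, and has $O(k)$ edges. Contracting the pentagons makes it bipartite, with the hubs and leaves on one side.

Set $u^*=4\eta$ on the edges 23 and 51 of each pentagon and on the outer edge at each $a_l$. Set $u^*=\beta_i^*/2$ on both outer edges at $v_i$, and $u^*=2$ on all other edges.

Let $u_l$ and $u'_l$ be the values of $u$ on the edges 23 and 51 of $C_l$. For a hub $a$, let $\omega(a)$ be the sum of $u$ over the outer edges of its tails. Define

$$d_l=\sum_{m\le l}\omega(a_m)-\sum_{m<l}u'_m,\qquad \beta_i=\omega(v_i)+\sum_{(j,l):\,i_l=i}(d_l-u_l),$$

$$\alpha(\lambda)=2\cdot(\text{number of pentagons})+\sum_{\text{hubs }a}\big(1+\lambda\omega(a)\big).$$

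As $q\le11$, we have $|d_l-4\eta|\le21\delta$. Hence $\|\beta-\beta^*\|\le(2+121\cdot22)\delta<5\cdot10^{-9}$.

*Claim.* (R1) holds.

*Proof:* Let $x$ be feasible in $(P_\lambda)$ and let $\pi\in\Pi$. Give $v_i$ the price $\pi_i$ and $a_l$ the price $\rho_l$.

Consider a hub $a$ with price $\rho$ and $\nu$ tails. Let $T_a$ be the set of its tail edges and $\varphi(a)$ the total value of its links. The degree inequalities and capacities give

$$x(T_a)+\varphi(a)\le1+\lambda\omega(a),\qquad x(T_a)\le\nu.$$

Combining these with weights $1-\rho$ and $\rho$, we obtain

$$x(T_a)+(1-\rho)\varphi(a)\le1+\lambda\omega(a)-\rho\big(\lambda\omega(a)+1-\nu\big).\tag{2}$$

Now let $\varphi_1,\varphi_2,\varphi_4$ be the values of the links of $C_l$, with $\varphi_2=0$ for $l=q$. The degree inequalities at the vertices 1 and 4, those at 2 and 4, and the odd-set inequality give respectively

$$x(C_l)+\varphi_1+\varphi_4\le2+\lambda u_l,\qquad x(C_l)+\varphi_2+\varphi_4\le2+\lambda u'_l,\qquad x(C_l)\le2.$$

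Combine them with weights $\pi_{i_l}$, $\rho_{l+1}$ and $1-\rho_l$:

$$x(C_l)+\pi_{i_l}\varphi_1+\rho_{l+1}\varphi_2+\rho_l\varphi_4\le2+\lambda(\pi_{i_l}u_l+\rho_{l+1}u'_l).\tag{3}$$

In (3), the coefficient of a link is the price of its hub. So the left-hand sides of all the inequalities (2) and (3) add up to $x(N)$. For each column,

$$\sum_l\big(\rho_l\,\omega(a_l)-\rho_{l+1}u'_l\big)=\sum_l\pi_{i_l}d_l.$$

Therefore the right-hand sides add up to $\alpha(\lambda)-\pi(\lambda\beta-\mathbf 1)$. ∎

*Claim.* (R2) holds.

*Proof:* Let $\lambda$ and $y$ be as in (R2). On the pentagon $C_l$ of column $j$, set

$$\mu_4=\lambda d_l-y_j,\quad\mu_1=\lambda u_l-\mu_4,\quad\mu_2=\lambda u'_l-\mu_4,\quad\mu_3=1-\mu_1-\mu_2-\mu_4,\quad\mu_5=0.$$

We have $\mu_4\ge(1-\eta)(4\eta-21\delta)-3\eta>0$ and $\mu_1,\mu_2\ge\eta-23\delta>0$. These three numbers sum to less than $9\eta$, so $\mu$ is a probability vector. Put $x=\sum_v\mu_v\chi^{M_v}$ on the pentagon. Then

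$$x_{23}=\mu_1+\mu_4=\lambda u_l,\qquad x_{51}=\mu_2+\mu_4=\lambda u'_l.$$

Give the links at the vertices 4 and 2 the values $\mu_4$ and $\mu_2$. The link at $a_1$ then has value $\lambda\omega(a_1)-y_j$. The two links at $a_{l+1}$ have total value $\lambda(u'_l-d_l+d_{l+1})=\lambda\omega(a_{l+1})$.

The numbers $\mu_1$ of the pentagons linked to $v_i$ sum to

$$(Ay)_i-\lambda\big(\beta_i-\omega(v_i)\big)\ \ge\ \lambda\omega(v_i)-1.$$

The right-hand side is positive because $\omega(v_i)\ge1+2\eta-2\delta$. We can therefore give these links values between $0$ and their respective $\mu_1$, with total exactly $\lambda\omega(v_i)-1$.

On each tail, give the outer edge $e$ the value $\lambda u_e$ and the other edge the value $1-\lambda u_e$. The hub $a_1$ of column $j$ now has weighted degree $1-y_j$, and all other hubs have weighted degree one. By Lemma 2, $x$ lies in the matching polytope. On the edges with $u^*=2$ we have $x\le1\le\lambda u$, so $x$ is feasible. Its value is $\alpha(\lambda)-y(J)$. ∎

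Proposition 2 now applies to all three constructions.

**Theorem 1.** *For every $k\ge1$, each of the classes (a), (b), (c) contains a polytope with $O(k)$ coordinates for which there is a direction $u^*$ with the following property. For every $u$ with $\|u-u^*\|\le10^{-12}$, the function $z$ has at least $2^{k-1}$ breakpoints in $\Lambda$. The components of $u^*$ are multiples of $10^{-6}$ in $[4\eta,2]$. In cases (a) and (c), the degrees are bounded by an absolute constant.*

### 4.4 Constant and random directions

Let $\mathcal D$ be a law on $(0,\infty)$ with finite mean. After scaling, assume that the mean is one. Fix $\zeta\in(0,1]$ with $\mathcal D((0,\zeta))\le1/8$, and let $K$ be a multiple of $10^6$.

We enlarge the polytope $P$ of Theorem 1 to a polytope $\tilde P$ of the same class. Its direction $\tilde u$ has independent components with law $\mathcal D$, and its value function is $\tilde z$. Write $z_U$ for the value function of $P$ in a direction $U$.

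In cases (a) and (b), replace each element $e$ by $Ku^*_e$ clones. In case (a) the clones form a clique and inherit the neighbours of $e$, which preserves chordality. In case (b) they inherit its blocks. A non-negative vector belongs to $\tilde P$ exactly when summing over clones gives a point of $P$. Let $U_e$ be the sum of $\tilde u$ over the clones of $e$. Splitting $x_e$ in proportion to $\tilde u$ shows that $\tilde z=z_U$.

In case (c), clones would be parallel edges. To keep the graph simple, set $R=\lceil10K/\zeta\rceil$ and replace each edge $e=vw$ by a new complete bipartite graph with sides $X,Y$ of size $R$. Join $v$ to $Ku^*_e$ vertices of $X$, and $w$ to $Ku^*_e$ vertices of $Y$. Set

$$U_e=\min\{\tilde u(v,X),\ \tilde u(w,Y)\}.$$

Call the replacement *well supplied* if each vertex of $X\cup Y$ meets at most $R/4$ edges between $X$ and $Y$ with $\tilde u<\zeta$.

**Lemma 6.** *Let $E$ be the original edge set. If every replacement is well supplied, then $\tilde z(\lambda)=z_U(\lambda)+R|E|$ for $\lambda\ge1/(2K)$.*

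*Proof:* Given a matching of the new graph, select $e=vw$ when both $v$ and $w$ are matched into its replacement. The selected edges form a matching. A replacement contains at most $R+1$ matching edges if $e$ is selected, and at most $R$ otherwise. For a random matching with marginals at most $\lambda\tilde u$, the edge $e$ is selected with probability at most $\lambda U_e$. Hence $\tilde z(\lambda)\le z_U(\lambda)+R|E|$.

For the converse, consider the graph on $X\cup Y$, either whole or with one vertex deleted from each side. Let $R'\in\{R,R-1\}$ be the size of its sides. We show that it has a random perfect matching with marginals at most $\lambda\tilde u$. By the max-flow min-cut theorem, it suffices to verify

$$\lambda\tilde u(X_1,Y_1)\ge|X_1|+|Y_1|-R'$$

for all subsets $X_1,Y_1$ of the two sides. By symmetry assume $|X_1|\le|Y_1|$. We may assume $|Y_1|>R'/2$, since otherwise the right-hand side is non-positive. Each vertex of $X_1$ then has at least $(R-1)/2-R/4\ge R/5$ edges to $Y_1$ with $\tilde u\ge\zeta$. The left-hand side is thus at least $\lambda\zeta R|X_1|/5\ge|X_1|$, as required.

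Now take a random matching of the original graph whose expectation attains $z_U(\lambda)$. When it uses $vw$, match $v$ into $X$ and $w$ into $Y$, choosing edges with probabilities proportional to $\tilde u$. Complete every replacement by a random perfect matching as above. All marginals are at most $\lambda\tilde u$, and the expected size is $z_U(\lambda)+R|E|$. ∎

**Theorem 2.** *Let $\mathcal D$ be a law on $(0,\infty)$ with finite mean, and let the components of $u$ be independent with law $\mathcal D$. There is a constant $c>0$, depending on $\mathcal D$, such that the following hold in each of the classes (a), (b), (c) for all sufficiently large $n$.*

1. *Some polytope $P\subseteq\mathbb R^n$ of the class satisfies $\mathbb E\,s(P,u)\ge2^{cn}$. In cases (a) and (c), the degrees are bounded in terms of $\mathcal D$.*
2. *If $\mathcal D$ has a finite exponential moment, some polytope $P\subseteq\mathbb R^n$ of the class satisfies $s(P,u)\ge2^{cn/\log^2n}$ with probability $1-o(1)$.*

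*Proof:* Start from the polytope of Theorem 1, with at most $Ck$ elements for an absolute constant $C$. Call an element $e$ *good* if $|U_e/K-u_e^*|\le\delta$ and, in case (c), its replacement is well supplied. These events are independent.

Suppose that all elements are good. Then $z_{U/K}$ has at least $2^{k-1}$ breakpoints in $\Lambda$. Since $z_U(\lambda)=z_{U/K}(K\lambda)$, the corresponding breakpoints of $z_U$ exceed $1/(2K)$. They are therefore breakpoints of $\tilde z$.

Each sum defining $U_e$ has between $4\eta K$ and $2K$ terms. By the law of large numbers, it differs from its mean by more than $\delta K$ with probability tending to zero as $K\to\infty$. By Hoeffding's inequality, a replacement fails to be well supplied with probability at most $2R\exp(-R/32)$. So each element is good with probability at least $1-p(K)$, where $p(K)\to0$ and $p(K)$ does not depend on $k$.

For the first statement, fix $K$ with $(1-p(K))^C\ge3/4$. The expected number of breakpoints is at least

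$$2^{k-1}(3/4)^k=\tfrac12(3/2)^k,$$

and $\tilde P$ has $O(k)$ coordinates. In cases (a) and (c), its graph has bounded degree.

For the second statement, Chernoff's bound gives $p(K)\le\exp(-\Omega(K))$. We can choose $K=O(\log k)$ so that $Ck\,p(K)\le1/k$. Then $\tilde P$ has $O(k\log^2k)$ coordinates, and there are at least $2^{k-1}$ breakpoints with probability at least $1-1/k$.

To obtain exactly $n$ coordinates, add isolated vertices, free elements or isolated edges. Each adds the concave function $\min\{1,\lambda u_e\}$ to $\tilde z$ and destroys no breakpoint. ∎

A constant law in the first statement gives $s(P,\mathbf 1)\ge2^{cn}$. The second statement covers a uniform point of $[0,1]^n$. Since only the direction of $u$ matters, the exponential and half-normal laws also cover uniform directions on the simplex and on the positive part of the sphere.

## 5 Conclusion

Among the three polytopes proposed by Fonlupt and Skoda, only the branching polytope always has a polynomial number of breakpoints. For the other two, listing the breakpoints can require exponential time, both for $u=\mathbf 1$ and on average over a random direction. This does not exclude a combinatorial algorithm for the first breakpoint of a general perfect graph.

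In classes (a) and (b), the order of the exponent in Theorem 1 and in the first statement of Theorem 2 is optimal. Indeed, the feasible pairs $(x,\lambda)$ form a polyhedron with $O(n)$ inequalities, and each breakpoint comes from one of its $2^{O(n)}$ vertices.

Our constants have not been optimized, and the graphs are specially constructed. We do not know whether the matching polytope of a planar graph, or of a cubic graph, can have exponentially many breakpoints for $u=\mathbf 1$. We also do not know whether the factor $\log^2n$ in Theorem 2 can be removed.

## References

1. N. Amenta, G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemp. Math.* 223 (1999).
2. R. Beier, H. Röglin, B. Vöcking. The smoothed number of Pareto optimal solutions in bicriteria integer optimization. *Proc. IPCO* (2007).
3. A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26 (2001).
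4. A. E. Black, L. Xue. Any proof of polynomial Hirsch must be completely incoherent. arXiv:2607.11628 (2026).
5. P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Math. Programming* 26 (1983).
6. X. Chen, W. Zang, Q. Zhao. Densities, matchings, and fractional edge-colorings. *SIAM J. Optim.* 29 (2019).
7. W. H. Cunningham, J. Green-Krótki. Dominants and submissives of matching polyhedra. *Math. Programming* 36 (1986).
8. J. A. De Loera, S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* 17 (2006).
9. G. Ding, L. Tan, W. Zang. When is the matching polytope box-totally dual integral? *Math. Oper. Res.* 43 (2018).
10. G. Ding, W. Zang, Q. Zhao. On box-perfect graphs. *J. Combin. Theory Ser. B* 128 (2018).
11. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, Gordon and Breach (1970).
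12. J. Fonlupt, A. Skoda. Strongly polynomial algorithm for the intersection of a line with a polymatroid. In *Research Trends in Combinatorial Optimization*, Springer (2009).
13. S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5 (1980).
14. K. G. Murty. Computational complexity of parametric linear programming. *Math. Programming* 19 (1980).
15. D. Průša, T. Werner. Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. *SIAM J. Optim.* 29 (2019).
16. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer (2003).
17. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94 (2017).
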